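# Deconvolution of Point Sources with Outliers: A Sharp Trade-off Between Burst Length and Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein and Fernandez-Granda showed that separated spikes can be deconvolved from grid samples containing isolated outliers, by minimizing the total-variation norm of the signal plus $\lambda$ times the $\ell_1$ norm of the noise. We determine how far the isolation assumption can be relaxed. For the Gaussian kernel and every grid step $\tau$, one explicit constant $\Theta_b$ governs two obstructions. If $\lambda\Theta_b\ge1$, any $b$ consecutive outliers of one sign defeat the method. If $\lambda\Theta_b\le1$, so do any two spikes of opposite signs closer than $(b-1)\tau$. Hence no value of $\lambda$ handles both. The first threshold is exact, and the second is sharp to one grid step when $bτ$ is at most four kernel widths. For large $\lambda/\tau$, fine grids and long sampling windows, we show that the burst threshold persists asymptotically for suitably separated spikes in any position, including inside the bursts. In the same regime the method corrects nearly half of the samples if the outliers are evenly spread, and the critical length of a single corrupted interval is twice as large for the Ricker wavelet as for the Gaussian.

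## 1 Introduction

Deconvolution with outliers is the task of recovering a train of spikes $\mu=\sum_{t_j\in T}a_j\delta_{t_j}$, with $T$ finite and $a_j\in\mathbb R\setminus\{0\}$, from data

$$y_s=(K*\mu)(s)+w_s,\qquad s\in S.$$

Here $S$ is a finite subset of the grid $G:=\tau\mathbb Z$. The noise $w$ has unknown support $\mathcal N\subseteq S$ and arbitrary amplitudes. We measure lengths in units of the kernel width, so that $K$ is either the Gaussian $e^{-t^2/2}$ or the Ricker wavelet $(1-t^2)e^{-t^2/2}$. Their Fourier transforms $\widehat K(\xi)$ are $\sqrt{2\pi}\,e^{-\xi^2/2}$ and $\sqrt{2\pi}\,\xi^2e^{-\xi^2/2}$.

A method with roots in geophysics [2, 3] is to solve

$$\underset{\tilde\mu,\,\tilde w}{\text{minimize}}\quad \|\tilde\mu\|_{\rm TV}+\lambda\|\tilde w\|_1\qquad\text{subject to}\quad (K*\tilde\mu)(s)+\tilde w_s=y_s,\quad s\in S,\tag{1.1}$$

where $\tilde\mu$ ranges over finite signed measures on $\mathbb R$. We say that $(\mu,w)$ is *recovered* if it is the unique solution.

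Bernstein and Fernandez-Granda [1, Theorem 2.9] proved recovery for the Gaussian kernel with $\lambda=2$ and $0.065\le\tau\le0.2375$. They require the spikes to be $3.751$ apart, the outliers to be $3.751$ apart, and each spike and outlier to have its own pair of clean neighboring samples. Their Theorem 2.10 is the analogue for the Ricker wavelet. They observe that the method works as long as not too many adjacent samples are corrupted, and they ask for a characterization under weaker conditions.

Our main result is a lower bound for the Gaussian kernel that holds for all $\lambda$ and $\tau$: *Problem (1.1) cannot both correct a run of outliers of one sign and resolve two opposite spikes that are closer together than the ends of the run.* This is so however far the run is from the spikes. The proof gives the exact length at which runs become fatal. At the two ends of the range of $\tau$ in [1], a run far from the spikes is corrected precisely when it has at most 15 and 5 outliers, respectively.

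We complement this with asymptotic guarantees in which spikes and outliers may overlap. Fix $\lambda$, let $\tau\to0$, and assume separated spikes and a long enough sampling window. For the Gaussian kernel, the largest number of arbitrarily placed outliers that is always corrected is then

$$\frac{\pi+o(1)}{\tau\sqrt{2\log(\lambda/\tau)}}.$$

Section 2 states the results and discusses earlier work. Section 3 proves the exact thresholds, and Sections 4 and 5 prove the asymptotic guarantees. Section 6 evaluates the threshold for the parameters of [1], and Section 7 lists open questions.

## 2 Main Results

For a bounded sequence $q$ on $G$ we write $(K*q)(t):=\sum_{s\in G}q_sK(t-s)$. For a function $g$ we write $\|g\|_G:=\sum_{s\in G}|g(s)|$.

### 2.1 Bursts, Dipoles and Certificates

**Definition 2.1 (Bursts and dipoles).** A *block* of length $b$ is a set of $b$ consecutive grid points. A *burst* is a block on which $w$ is nonzero and has constant sign. A *dipole* of width $d$ is a pair of spikes of opposite signs at distance $d$.

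**Definition 2.2 (Square-wave constant).** For the Gaussian kernel and an integer $b\ge1$, set $L:=b\tau$ and

$$\theta(t):=\sum_{k\in\mathbb Z}(-1)^kK(t-kL),\qquad \Theta_b:=\max_{t\in\mathbb R}\sum_{j=1}^b|\theta(t-j\tau)|.$$

As Lemma 3.1 shows, $\Theta_b$ is the amplitude of the blurred square wave that changes sign every $b$ samples.

**Definition 2.3 (Strict certificate).** A *strict certificate* for $\mu$ is a finitely supported $q$ with $\|q\|_\infty<\lambda$ such that $Q:=K*q$ satisfies $Q(t_j)=\operatorname{sign}a_j$ and $Q''(t_j)\ne0$ on $T$, and $|Q|<1$ off $T$.

The zero signal has the strict certificate $q=0$. The construction behind [1, Theorem 2.9], applied without outliers, supplies one for the signals considered there.

### 2.2 Exact Thresholds for the Gaussian Kernel

In this section $K$ is Gaussian, and $\lambda,\tau>0$ and $b\ge1$ are arbitrary.

**Theorem 2.4 (Proof in Section 3).**

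1. If $\lambda\Theta_b\ge1$ and $w$ contains a burst of length $b$, then $(\mu,w)$ is not recovered, for any $\mu$ and $S$.
2. Let $\lambda\Theta_b<1$ and let $\mu$ have a strict certificate. There is $M$ such that $(\mu,w)$ is recovered whenever $w$ is supported in a block of length $b$ at distance at least $M$ from $T$, and $S$ contains the grid points within $M$ of $T$ or of the block. The signs of $w$ are arbitrary.

**Theorem 2.5 (Proof in Section 3).**

1. If $\lambda\Theta_b\le1$ and $\mu$ contains a dipole of width less than $(b-1)\tau$, then $(\mu,w)$ is not recovered, for any $w$ and $S$.
2. If $\lambda\Theta_b>1$ and $b\tau\le4$, there are signals consisting of one dipole, of width arbitrarily close to $b\tau$, that have a strict certificate.

The first parts of these theorems cover all values of $\lambda$.

**Corollary 2.6.** If $w$ contains a burst of length $b$ and $\mu$ contains a dipole of width less than $(b-1)\tau$, then $(\mu,w)$ is not recovered for any $\lambda>0$.

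Choosing $\lambda$ from the data therefore cannot help. The corollary is sharp to two grid steps in the following sense. If $\lambda\Theta_b<1<\lambda\Theta_{b+1}$ and $(b+1)\tau\le4$, then dipoles of width arbitrarily close to $(b+1)\tau$ are recovered together with a distant burst of length $b$.

The obstruction comes from the method, because the data do determine the signal. A nonzero combination of $k$ shifted Gaussians is $e^{-t^2/2}$ times an exponential sum, so it has at most $k-1$ real zeros, counted with multiplicity. Hence $2k+2b$ samples determine any $k$ spikes and $b$ outliers.

In [1] the variable $\tilde\mu$ is confined to a compact interval containing $T$. Our positive results hold a fortiori under that convention. The negative ones, for $\lambda\Theta_b\neq1$, hold once the interval is long enough, by truncating the competing measures built below.

### 2.3 Spikes in Arbitrary Position

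We now allow both kernels. The *effective bandwidth* $\Omega$ is the largest solution of

$$\lambda\widehat K(\Omega)=\tau.$$

For both kernels $\Omega\sim\sqrt{2\log(\lambda/\tau)}$ as $\lambda/\tau\to\infty$. For the Gaussian, Lemma 3.1 gives

$$\lambda\Theta_b\ge1\ \text{ if }\ b\tau\ge\frac\pi\Omega,\qquad\quad \lambda\Theta_b<1\ \text{ if }\ b\tau\le\frac{\pi}{\Omega+2/\Omega}.\tag{2.1}$$

Let $\Delta(T)$ be the minimum distance between spikes. The remaining guarantees assume, for a large constant $C$, that

$$\Omega\ge C,\qquad \Omega\tau\le\frac1C,\qquad \Delta(T)\ge\frac C\Omega,\qquad S\supseteq\Big\{s\in G:\operatorname{dist}(s,T\cup\mathcal N)\le \frac{C\lambda}{\tau}\Big\}.\tag{2.2}$$

For fixed $\lambda$ and $T$, the first three conditions hold on all sufficiently fine grids. For the Gaussian, separation of order $1/\Omega$ is necessary, by Theorem 2.5 and (2.1). Nothing is assumed about the position of the spikes relative to the outliers.

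**Definition 2.7 (Load).** For $\varepsilon\ge0$ let

$$\Gamma_w(g):=\sum_{s\in\mathcal N}\operatorname{sign}(w_s)g(s)-\sum_{s\in G\setminus\mathcal N}|g(s)|,\qquad \mathcal L_\varepsilon(w):=\lambda\sup_{\|\nu\|_{\rm TV}\le1}\big(\Gamma_w(K*\nu)+\varepsilon\|K*\nu\|_G\big).$$

The load does not involve the signal. Up to small margins, it decides recovery.

**Theorem 2.8 (Proof in Section 4).** Let $K$ be the Gaussian kernel or the Ricker wavelet.

1. If $\mathcal L_0(w)>1$, then $(\mu,w)$ is not recovered, for any $\mu$ and $S$.
2. For each $\eta\in(0,1/2]$ there is $C$ such that $(\mu,w)$ is recovered whenever (2.2) holds and $\mathcal L_\varepsilon(w)\le1-\eta$ for $\varepsilon=e^{-\Omega}$.

### 2.4 Correctable Outlier Patterns

The threshold of Theorem 2.4 survives, with the same constant, when there are many bursts and the spikes may lie inside them.

**Theorem 2.9 (Proof in Section 5.1).** Let $K$ be Gaussian. For each $\eta\in(0,1/2]$ there is $C$ such that $(\mu,w)$ is recovered whenever (2.2) holds, $\lambda\Theta_b\le1-\eta$, and $\mathcal N$ is covered by blocks of length $b$ at mutual distance at least $C\Omega^3$.

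**Theorem 2.10 (Proof in Sections 5.2 and 5.3).** Let $K$ be the Gaussian kernel or the Ricker wavelet. For each $\eta\in(0,1/2]$ there is $C$ such that, under (2.2), any one of the following conditions implies recovery.

- **(a)** Every interval of length $C/\Omega$ contains at most $(1-\eta)\pi/(\Omega\tau)$ outliers.
- **(b)** The grid splits into blocks of a common length $m\le\eta/(16\Omega\tau)$, and each block $B$ satisfies $|B\setminus\mathcal N|-\big|\sum_{s\in B\cap\mathcal N}\operatorname{sign}w_s\big|\ge\eta m$.
- **(c)** $K$ is the Ricker wavelet and $\mathcal N$ lies in an interval of length $(1-\eta)2\pi/\Omega$.

Conversely, for the Ricker wavelet with $\Omega\ge C$ and $\Omega\tau\le1/C$, some $w$ supported in an interval of length $(1+\eta)2\pi/\Omega$ prevents the recovery of every signal.

For the Gaussian, the constant $\pi$ in (a) is optimal by (2.1) and Theorem 2.4. Condition (b) allows a fraction $(1-\eta)/2$ of outliers in each block when their signs are arbitrary, and $1-\eta$ when their signs balance. The factor of two in (c) arises because the Ricker wavelet has mean zero.

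The constants $C$ are not computed, so Theorems 2.8–2.10 make no claim about the specific numerical ranges in [1]. Theorems 2.4 and 2.5 do apply there.

### 2.5 Related Work

The closest results are Theorems 2.9 and 2.10 of [1]. Our certificate for bursts extends their idea of damping an outlier with neighboring samples. Exact recovery with outliers is also known for Fourier measurements under a random model [4], where signal and noise are incoherent. Perturbation bounds for nonnegative Gaussian deconvolution with an $\ell_1$ data term appear in [5]. Convergence rates for $L^1$ fitting with analytic forward operators appear in [6]. We are not aware of an earlier sharp threshold for Problem (1.1), or of the trade-off in Corollary 2.6. That an $L^1$ data term selects a length scale is familiar in image denoising [7].

Exact removal of sparse noise from *band-limited* functions by $L^1$ fitting is due to Logan [8]; see also [9]. The use of high-pass square waves as dual objects comes from that theory. Condition (a) rests on a sharp concentration theorem of Malykhin and Ryutin [10], quoted in Appendix E. Our contribution there is the reduction of (1.1) to the band-limited problem.

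Section 3 is modeled on Kolmogorov's comparison theorem and its versions for variation-diminishing kernels (see [11]). The continuous analogue of $\Theta_b$ is the error of best band-limited $L^1$ approximation to the Gaussian, found by Carneiro, Littmann and Vaaler [12]. They too determine signs by factoring a function into a cosine and a positive integral. The substitution $z=e^{Lt}$ is standard for Gaussian shift-invariant spaces [13]. The splitting of the error into near and far parts in Section 4 follows [14].

## 3 Proof of the Exact Thresholds (Theorems 2.4 and 2.5)

### 3.1 The Blurred Square Wave

Let $\varrho:=e^{-L^2/2}$ and $z:=e^{Lt}$. Jacobi's triple product gives

$$e^{t^2/2}\theta(t)=\sum_{k\in\mathbb Z}(-1)^k\varrho^{k^2}z^k=\prod_{n\ge1}(1-\varrho^{2n})(1-\varrho^{2n-1}z)(1-\varrho^{2n-1}/z).\tag{3.1}$$

The zeros of $\theta$ in the strip $|\operatorname{Im}t|\le\pi/L$ are therefore simple and form the set $L/2+L\mathbb Z$. On the real line $\theta$ has the sign of $\cos(\pi t/L)$.

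Fix a block $B$ of length $b$ and move the origin to its center, translating the grid accordingly. No grid point lies in $L/2+L\mathbb Z$. Define

$$\mathrm{sq}_s:=\operatorname{sign}\cos(\pi s/L),\qquad E:=K*\mathrm{sq}=\sum_{s\in B}\theta(\cdot-s).$$

Then $E$ is even and $E(t+L)=-E(t)$.

**Lemma 3.1 (Proof in Appendix A).** There is $\beta\in(-L,L)$ with $E(\beta)=\|E\|_\infty=\Theta_b$. Moreover $\Theta_b\ge\widehat K(\pi/L)/\tau$. If $L\le4$, then $\Theta_b=E(0)\le3\widehat K(\pi/L)/\tau$, and $|E(t)|\le\Theta_b-c\operatorname{dist}(t,L\mathbb Z)^2$ for some $c>0$.

Both lower bounds come from the identity

$$\sum_{s\in G}\mathrm{sq}_s\,(K*\nu)(s)=\int E\,d\nu,\tag{3.2}$$

applied to the measures in the next two lemmas. The first measure alternates in step with $E$, and its blur breaks the pattern of $\mathrm{sq}$ on one block. The blur of the second follows $\mathrm{sq}$, and the measure itself carries one extra dipole.

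**Lemma 3.2 (Proof in Section 3.3).** For any $|\beta|<L$, the function

$$g_\beta(t):=\frac{e^{\beta t}\,\theta(t)}{(1-\varrho e^{Lt})(1-\varrho e^{-Lt})}$$

equals $K*\nu$, where $\nu=\sum_k(-1)^kc_k\delta_{\beta+kL}$ with $c_k>0$ summable.

**Lemma 3.3 (Proof in Section 3.4).** Let $|\beta|<L$ and $\beta<t_+<t_-<\beta+L$. There are $\alpha_\pm>0$ and summable $c_k>0$ such that

$$\nu:=\alpha_+\delta_{t_+}-\alpha_-\delta_{t_-}-\sum_k(-1)^kc_k\delta_{\beta+kL}$$

satisfies $\operatorname{sign}(K*\nu)(t)=\operatorname{sign}\cos(\pi t/L)$ for all real $t$.

### 3.2 Descent Directions

*Proof of Theorem 2.4, part 1.* Let $B$ be the burst. We may assume $w>0$ on $B$. Take $\beta$ from Lemma 3.1 and $g=g_\beta=K*\nu$ from Lemma 3.2.

The denominator of $g$ is positive for $|t|<L/2$ and negative for $|t|>L/2$. So $g>0$ on $B$, and $g$ has the sign of $-\mathrm{sq}$ on $G\setminus B$. Since $E(\beta+kL)=(-1)^k\Theta_b$, identity (3.2) reads

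$$\sum_{B}g-\sum_{G\setminus B}|g|=\Theta_b\|\nu\|_{\rm TV}.$$

The pair $(\mu+h\nu,\,w-hg|_S)$ is feasible. For small $h>0$, its cost exceeds that of $(\mu,w)$ by at most

$$h\|\nu\|_{\rm TV}-\lambda h\Big(\sum_Bg-\sum_{G\setminus B}|g|\Big)=h\|\nu\|_{\rm TV}(1-\lambda\Theta_b)\le0.\qquad\square$$

*Proof of Theorem 2.5, part 1.* Negating the data if necessary, let the dipole be positive at $t_+$ and negative at $t_->t_+$. Shifting $B$ by one sample shifts $E$ by $\tau$, so we can place $B$ such that $t_+-\tau\le\beta<t_+$. Then $t_-<t_++L-\tau\le\beta+L$.

Take $\nu$ from Lemma 3.3, and set $g:=K*\nu$ and $\alpha:=\alpha_++\alpha_--\sum_kc_k$. By (3.2),

$$0<\|g\|_G=\alpha_+E(t_+)-\alpha_-E(t_-)-\Theta_b\sum_kc_k\le\Theta_b\,\alpha.$$

For small $h>0$, the cost of the feasible pair $(\mu-h\nu,\,w+hg|_S)$ exceeds that of $(\mu,w)$ by at most

$$-h\alpha+\lambda h\|g\|_G\le h\alpha(\lambda\Theta_b-1)\le0.\qquad\square$$

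### 3.3 Proof of Lemma 3.2: Removing Two Zeros

Delete the factors $(1-\varrho z)(1-\varrho/z)$ from the product (3.1). What remains has a Laurent expansion $\sum_k(-1)^k\gamma_kz^k$ with $\gamma_k=\gamma_{-k}>0$, as one sees on replacing $z$ by $-z$. Restoring the two factors gives

$$(1+\varrho^2)\gamma_k+\varrho(\gamma_{k-1}+\gamma_{k+1})=\varrho^{k^2}.$$

Applied at index $|k|+1$, this yields $\gamma_k\le\varrho^{k^2+2|k|}$. Completing squares,

$$g_\beta(t)=\sum_k(-1)^kc_kK(t-\beta-kL),\qquad c_k:=\gamma_ke^{(\beta+kL)^2/2}\le e^{\beta^2/2}e^{-|k|L(L-|\beta|)}.\qquad\square$$

### 3.4 Proof of Lemma 3.3: Adding Two Poles

Consider the meromorphic function

$$\Phi(\zeta):=\frac{-e^{\beta\zeta}}{\theta(\zeta-\beta-L/2)\,\sinh\frac{L(\zeta-t_+)}2\,\sinh\frac{L(\zeta-t_-)}2}.$$

Its poles in $|\operatorname{Im}\zeta|\le\pi/L$ are simple and lie at $t_\pm$ and $\beta+kL$. Let $\nu$ place at each pole a mass equal to the residue.

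The theta factor is positive on $(\beta,\beta+L)$, so the residue is positive at $t_+$ and negative at $t_-$. At $\beta+kL$ the derivative of the theta factor is $(-1)^k\theta'(-L/2)$, where $\theta'(-L/2)>0$. The product of hyperbolic sines there is positive and of order $e^{|k|L^2}$. These residues thus have sign $-(-1)^k$, and they are summable because $|\beta|<L$.

On the edges of the strip we use

$$K(x\pm i\pi/L)=e^{\pi^2/(2L^2)}e^{\mp i\pi x/L}K(x),\qquad \sinh(x\pm i\pi/2)=\pm i\cosh x.$$

For $\zeta=x\pm i\pi/L$ these give $K(\zeta-t)\Phi(\zeta)=e^{\pm i\pi(t-L/2)/L}K(x-t)W(x)$, where

$$W(x):=\frac{e^{\beta x}}{\cosh\frac{L(x-t_+)}2\,\cosh\frac{L(x-t_-)}2\,\sum_kK(x-\beta-L/2-kL)}>0.$$

Integrate $K(\zeta-t)\Phi(\zeta)$ around long rectangles with these edges and with vertical sides at $\operatorname{Re}\zeta\in\beta+L/2+L\mathbb Z$. On the vertical sides the theta factor is bounded away from zero by antiperiodicity, so their contribution tends to zero. The residue theorem yields

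$$(K*\nu)(t)=\frac1\pi\cos\Big(\frac{\pi t}L\Big)\,(K*W)(t).\qquad\square$$

### 3.5 Dual Certificates

We damp a block of outliers with a finite difference of high order and step $L$.

**Lemma 3.4 (Proof in Appendix B).** Let $v\in[-1,1]^B$ and $n\ge1$. Define

$$\tilde v_{s+kL}:=(-1)^k\binom{2n}{n+k}\binom{2n}{n}^{-1}v_s,\qquad s\in B,\ |k|\le n,$$

and $\tilde v:=0$ elsewhere. Then $\tilde v=v$ on $B$, $|\tilde v|\le n/(n+1)$ off $B$, and $\|K*\tilde v\|_\infty\le(1+\kappa_n)\Theta_b$. Here $\kappa_n\to0$ as $n\to\infty$, uniformly in $v$. If $L\le1$ and $nL^4\ge32$, then $\kappa_n=O((nL^4)^{-1/2})$ with an absolute constant.

*Proof of Theorem 2.4, part 2.* Let $q$ be the strict certificate. Take $v=\operatorname{sign}w$ on the block, with $\operatorname{sign}0=0$, and fix $n$ with $\vartheta:=\lambda(1+\kappa_n)\Theta_b<1$.

Fix $2|T|$ grid points near $T$. By the zero count in Section 2.2, a unique $p$ supported on them makes $K*(p+\lambda\tilde v)$ and its derivative vanish on $T$. As the block moves away, $K*\tilde v\to0$ in $C^2$ on compact sets, uniformly in $v$. Hence $p\to0$.

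Set $q^\star:=q+p+\lambda\tilde v$ and $Q^\star:=K*q^\star$. For a distant block, $q^\star=\lambda\operatorname{sign}w$ on $\mathcal N$ and $|q^\star|<\lambda$ elsewhere. Also $Q^\star=Q$ and $(Q^\star)'=0$ on $T$.

Choose a compact interval outside which $|Q|<(1-\vartheta)/2$. Outside it, $|Q^\star|<1$ by the triangle inequality. Inside it, $|Q^\star|<1$ off $T$, because $Q^\star\to Q$ in $C^2$ and $Q''\ne0$ on $T$.

For large $M$ the sequence $q^\star$ is supported in $S$. Every feasible pair then has cost at least $\int Q^\star d\tilde\mu+\langle q^\star,\tilde w\rangle=\langle q^\star,y\rangle$, which is the cost of $(\mu,w)$. Equality forces $\tilde\mu$ to be supported on $T$ and $\tilde w$ on $\mathcal N$. In that case $K*(\tilde\mu-\mu)$ vanishes at $2|T|$ clean samples, so $\tilde\mu=\mu$. $\square$

We will twice truncate a certificate. If $|\chi'|,|\chi''|=O(1/M)$, then for either kernel

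$$\big\|\big(K*(\chi q)-\chi\,(K*q)\big)^{(k)}\big\|_\infty=O\Big(\frac{(1+1/\tau)\|q\|_\infty}{M}\Big),\qquad k=0,1,2.\tag{3.3}$$

This follows by differentiating $\sum_sq_s(\chi(s)-\chi(t))K(t-s)$.

*Proof of Theorem 2.5, part 2.* Now place the origin so that $B$ is centered at $L/2$. The grid becomes $\tau/2+\tau\mathbb Z$, and the square wave and its blur $E$ become odd. By Lemma 3.1, $|E|$ has nondegenerate global maxima exactly on $L/2+L\mathbb Z$, with $E(L/2)=\Theta_b$.

In these coordinates let $P:=g_{\tau/2}-g_{-\tau/2}=2\sinh(\tau t/2)\,g_0(t)$. By Lemma 3.2, $P=K*p$ for an odd summable sequence $p$ on the grid. Furthermore $P(L/2)>0$, and $P$ vanishes on $L/2+L\mathbb Z$ except at $\pm L/2$.

For small $h>0$, the quadratic bound in Lemma 3.1 gives $|E+hP|\le\Theta_b+O(h^2)$ on $|t|\ge L$. The value at $L/2$ is $\Theta_b+hP(L/2)$. So the odd function $E+hP$ attains its largest modulus at exactly two nondegenerate points, which tend to $\pm L/2$ as $h\to0$.

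By (3.3), this remains true after multiplying its coefficients by a sufficiently wide even cutoff $0\le\chi\le1$ that has compact support and equals one on $[-L,L]$. Dividing by the largest modulus gives coefficients of size at most $(1+O(h))/\Theta_b<\lambda$. This is a strict certificate for a dipole at the two points. $\square$

## 4 Proof of Recovery with Spikes in Arbitrary Position (Theorem 2.8)

For part 1, choose $\nu$ with $\lambda\Gamma_w(K*\nu)>\|\nu\|_{\rm TV}$. For small $h>0$, the pair $(\mu+h\nu,\,w-h(K*\nu)|_S)$ has smaller cost than $(\mu,w)$. The rest of this section proves part 2.

### 4.1 Interpolation Below the Effective Bandwidth

The *spectrum* of a function is the support of its Fourier transform. The first lemma says that dual coefficients of size $\lambda$ produce almost nothing above frequency $\Omega$, while frequencies somewhat below $\Omega$ need only tiny coefficients. Fix an even Schwartz function $Z$ with $\widehat Z=1$ on $[-1,1]$ and $\widehat Z=0$ off $[-2,2]$.

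**Lemma 4.1 (Proof in Appendix C).** Let $\delta\in(0,1/2]$ and $\Omega\tau\le1$, and let $\Omega$ be large in terms of $\delta$.

1. $K=K_{\rm lo}+K_{\rm hi}$, where $K_{\rm lo}$ is an even Schwartz function with spectrum in $[-\Omega-2,\Omega+2]$, $\widehat K_{\rm lo}=\widehat K$ on $[-\Omega,\Omega]$, and $\lambda\sum_{s\in G}|K_{\rm hi}^{(k)}(t-s)|\le e^{-\Omega/2}$ for all $t$ and $k\le2$.
2. There is $J$ with $\|J\|_{L^1}\le(\lambda/\tau)e^{-\delta\Omega^2/2}$ such that $K*J*P=P-Z*P$ for all bounded $P$ with spectrum in $[-(1-\delta)\Omega,(1-\delta)\Omega]$.

The outliers may force an oscillation of amplitude nearly one on the dual function, possibly with the wrong sign at a spike. The second lemma replaces this oscillation locally by a peak, using only lower frequencies. Fix an even Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is nonnegative and supported in $[-1/2,1/2]$.

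**Lemma 4.2 (Proof in Appendix D).** For each $\eta\in(0,1/2]$ there are $\delta\in(0,1/2]$, $c\in(0,\eta]$ and $A>0$ with the following property. Let $r$ be real with spectrum in $[-1-\delta,1+\delta]$ and $\|r\|_\infty\le1-\eta$, and let $\rho=\pm1$. Then there is a real $\Psi$ with spectrum in $[-1+\delta,1-\delta]$ such that

$$(r+\Psi)(0)=\rho,\qquad |(r+\Psi)(x)|\le1-c\min(1,x^2),\qquad |\Psi^{(k)}(x)|\le\frac{A}{1+x^2}\quad(k\le2).$$

### 4.2 An Approximate Dual Certificate

Below, implied constants depend only on $\eta$, and $o(1)$ refers to $C\to\infty$. Every feasible pair has the form $(\mu+\nu,\,w-g|_S)$ with $g=K*\nu$. Fix such a pair. Put

$$x_j:=\Omega(t-t_j),\qquad I_j:=\{t:|x_j|\le1\},\qquad d(t):=\min(1,\Omega\operatorname{dist}(t,T)),$$

$$\mathcal E_1:=\sum_j\Big(|\nu(I_j)|+\Big|\int_{I_j}x_j\,d\nu\Big|\Big),\qquad\mathcal E_2:=\int d(t)^2\,d|\nu|,\qquad\mathcal E:=\mathcal E_1+\mathcal E_2.$$

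Note that $\mathcal E=0$ only if $\nu=0$. With $\|U\|_*:=\max_{k\le2}\Omega^{-k}\|U^{(k)}\|_\infty$, Taylor's theorem gives

$$\Big|\int U\,d\nu\Big|\le\|U\|_*\,\mathcal E.\tag{4.1}$$

We show that the cost exceeds that of $(\mu,w)$ by at least a positive multiple of $\mathcal E$.

**The outliers.** Let $u:=\varepsilon\operatorname{sign}g$ on $G$. Let $\mathcal F$ be the set of $f\in[-1,1]^G$ that equal $\operatorname{sign}w$ on $\mathcal N$. This set is convex and weak-$*$ compact, and $\min_{f\in\mathcal F}\langle f,\cdot\rangle=\Gamma_w$ on $\ell_1(G)$. The minimax theorem for a separately continuous bilinear form on two convex sets, one of them compact [15], gives

$$\min_{f\in\mathcal F}\lambda\|K*(f+u)\|_\infty=\lambda\sup_{\|\nu'\|_{\rm TV}\le1}\ \min_{f\in\mathcal F}\langle f+u,K*\nu'\rangle\le\mathcal L_\varepsilon(w)\le1-\eta.$$

Fix a minimizer $f$ and set $R:=\lambda K_{\rm lo}*(f+u)$. By Lemma 4.1, $\|\lambda K*(f+u)-R\|_*=o(1)$. In particular $\|R\|_\infty\le1-\eta/2$.

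**The spikes.** Apply Lemma 4.2, with $\eta/2$ in place of $\eta$, to $r(x)=R(t_j+x/\Omega)$ and $\rho=\operatorname{sign}a_j$. This is allowed once $2/\Omega\le\delta$, and it yields functions $\Psi_j$.

Let $0\le\zeta\le1$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Let $\alpha_j$ and $\beta_j$ be the signs of $\nu(I_j)$ and $\int_{I_j}x_j\,d\nu$. Define

$$F:=R+\sum_j\zeta(x_j/C)\Psi_j(x_j),\qquad H:=\sum_j\zeta(x_j/C)(\alpha_j+\beta_jx_j)\varphi(x_j).$$

The summands have disjoint supports because $\Delta(T)\ge C/\Omega$. On the $j$th support, $F$ is a convex combination of $R$ and $R+\Psi_j(x_j)$, and on $I_j$ it equals the latter. Hence $F(t_j)=\operatorname{sign}a_j$ and $|F|\le1-cd^2$.

Let $M:=C\lambda/\tau$. Choose $0\le\chi\le1$ equal to one within distance $1$ of $T\cup\mathcal N$, vanishing beyond distance $M$, and with $|\chi'|,|\chi''|=O(1/M)$. Then

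$$\|\mu+\nu\|_{\rm TV}-\|\mu\|_{\rm TV}\ge\int\chi F\,d\nu+c\,\mathcal E_2.$$

The function $H$ is bounded and equals $\alpha_j+\beta_jx_j+O(x_j^2)$ on $I_j$. So $\int\chi H\,d\nu\ge\mathcal E_1-C_1\mathcal E_2$ for an absolute constant $C_1$. With $c_1:=c/(1+C_1)$ we obtain

$$\|\mu+\nu\|_{\rm TV}-\|\mu\|_{\rm TV}\ge\int\chi\,(F-c_1H)\,d\nu+c_1\mathcal E.\tag{4.2}$$

**Realization on the samples.** Dropping the factors $\zeta$, set

$$P:=\sum_j\big[\Psi_j(x_j)-c_1(\alpha_j+\beta_jx_j)\varphi(x_j)\big].$$

Its spectrum lies in $[-(1-\delta)\Omega,(1-\delta)\Omega]$. The decay of the summands gives $\|P\|_\infty=O(1)$ and $\|R+P-(F-c_1H)\|_*=O(C^{-2})$. Their common envelope has integral $O(1/\Omega)$ in $t$, and $\sum_j|Z^{(k)}(t-t_j)|=O(1+1/\Delta(T))$ uniformly in $t$. Hence $\|Z*P\|_*=O(1/C)$.

Let $p_s:=\tau(J*P)(s)$. By Lemma 4.1, $\|p\|_\infty\le\lambda\varepsilon$ for large $\Omega$, and $\|K_{\rm hi}*p\|_*=o(1)$. The function $s\mapsto(J*P)(s)K_{\rm lo}(t-s)$ has spectrum in $|\xi|\le2\Omega+2<2\pi/\tau$. Poisson summation therefore gives $K_{\rm lo}*p=K*J*P=P-Z*P$.

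Set $q:=\lambda(f+u)+p$, so that $\|q\|_\infty\le3\lambda$. The preceding estimates and (3.3) show that $\|K*(\chi q)-\chi(F-c_1H)\|_*=o(1)$. For large $C$, (4.1) and (4.2) then give

$$\|\mu+\nu\|_{\rm TV}-\|\mu\|_{\rm TV}\ge\langle\chi q,g\rangle+\frac{c_1}2\mathcal E\ge\lambda\langle\chi f,g\rangle+\frac{c_1}2\mathcal E.$$

The second inequality holds because $\lambda u_sg(s)=\lambda\varepsilon|g(s)|\ge|p_sg(s)|$.

Finally, $\chi f$ is supported in $S$, is bounded by one, and equals $\operatorname{sign}w$ on $\mathcal N$. So $\|w-g|_S\|_1\ge\|w\|_1-\langle\chi f,g\rangle$. The cost thus increases by at least $c_1\mathcal E/2$. $\square$

## 5 Proof of the Outlier Bounds (Theorems 2.9 and 2.10)

### 5.1 Separated Bursts

We may assume $L\ge1/\Omega$. Otherwise enlarge the blocks until $1/\Omega\le L\le2/\Omega$, in which case Lemma 3.1 gives $\lambda\Theta_b=o(1)$. By (2.1) we also have $L<\pi/\Omega\le1$.

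Take $n=\lceil A\Omega^4\rceil$, with $A=A(\eta)\ge32$ so large that $\kappa_n\le\eta/4$. Given $g=K*\nu$, apply Lemma 3.4 in every block, with $v=\operatorname{sign}g$ on $\mathcal N$ and $v=0$ elsewhere. Let $V$ be the sum of the resulting sequences.

Each sequence extends $nL=O(\Omega^3)$ beyond its block, so for large $C$ their supports are more than $4\Omega$ apart. At any $t$, all but one of them lie at distance at least $2\Omega$. Together these contribute $O((\lambda/\tau)e^{-2\Omega^2})=o(1)$ to $\lambda|(K*V)(t)|$. Therefore

$$\lambda\|K*V\|_\infty\le(1+\eta/4)(1-\eta)+o(1).$$

For large $\Omega$ we have $2\varepsilon\le1/(n+1)$, and so

$$\Gamma_w(g)+\varepsilon\|g\|_G\le(1+\varepsilon)\Big(\sum_{\mathcal N}|g|-\frac n{n+1}\sum_{G\setminus\mathcal N}|g|\Big)\le(1+\varepsilon)\langle V,g\rangle.$$

Since $\langle V,g\rangle\le\|K*V\|_\infty\|\nu\|_{\rm TV}$, this gives $\mathcal L_\varepsilon(w)\le1-\eta/2$. Theorem 2.8 completes the proof. $\square$

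### 5.2 Reduction to Band-Limited Functions

Put $\omega:=\Omega+2\le2\Omega$. It suffices to find $c=c(\eta)>0$ such that

$$\Gamma_w(g)\le-c\|g\|_G\qquad\text{for all }g=K_{\rm lo}*\nu.\tag{5.1}$$

Indeed, once $\varepsilon\le c$, Lemma 4.1 then gives $\mathcal L_\varepsilon(w)\le2e^{-\Omega/2}$, and Theorem 2.8 applies.

Bernstein's inequality gives $\|g'\|_{L^1}\le\omega\|g\|_{L^1}$. If $A$ is the union of the cells $[s-\tau/2,s+\tau/2]$ over any set of grid points, it follows that

$$\Big|\tau\sum_{s\in A\cap G}|g(s)|-\int_A|g|\Big|\le\tau\omega\|g\|_{L^1}.\tag{5.2}$$

In particular $\|g\|_{L^1}\le2\tau\|g\|_G$.

**Condition (b).** Let $\bar g$ be the mean of $g$ over a block $B$. The contribution of $B$ to $\Gamma_w(g)$ is at most

$$-\eta m|\bar g|+\sum_B|g-\bar g|\le-\eta\sum_B|g|+2\sum_B|g-\bar g|.$$

The sums $\sum_B|g-\bar g|$ add up to at most $m\|g'\|_{L^1}\le2m\tau\omega\|g\|_G\le\eta\|g\|_G/4$. So (5.1) holds with $c=\eta/2$.

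For the other two conditions, let $A$ be the union of the cells of $\mathcal N$. By (5.2), it suffices to bound $\int_A|g|$ by a fixed fraction less than $1/2$ of $\|g\|_{L^1}$.

**Lemma 5.1 (Proof in Appendix E).** For each $\eta\in(0,1)$ there is $c>0$ such that every real $g\in L^1$ with spectrum in $[-\omega,\omega]$, for any $\omega>0$, satisfies $\int_A|g|\le(\frac12-c)\|g\|_{L^1}$ in each of these cases:

1. $|A|\le(1-\eta)\pi/\omega$;
2. $\int g=0$ and $A$ is an interval of length at most $(1-\eta)2\pi/\omega$.

**Condition (c).** Here $\int g=0$, and $A$ lies in an interval of length $(1-\eta/2)2\pi/\omega$. The second case of the lemma applies.

**Condition (a).** Let $\psi\ge0$ be a Fejér kernel with integral one and spectrum in $[-\eta/4,\eta/4]$, and put $\psi_x(t):=\Omega\psi(\Omega(t-x))$. The spectrum of $g\psi_x$ lies in $|\xi|\le(1+\eta/2)\Omega$. The set $A_x:=A\cap\{|t-x|\le C/(3\Omega)\}$ has measure at most $(1-\eta)\pi/\Omega$.

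The first case of the lemma, with $\eta/2$, gives $\int_{A_x}|g|\psi_x\le(\frac12-c)\int|g|\psi_x$. Integrating over $x$,

$$\Big(\int_{-C/3}^{C/3}\psi\Big)\int_A|g|\le\Big(\frac12-c\Big)\|g\|_{L^1}.$$

This suffices when $C$ is large. $\square$

### 5.3 Failure for the Ricker Wavelet

The function $\phi_0(x):=\sin x/(\pi^2-x^2)$ is odd and integrable, with spectrum in $[-1,1]$. Its Fourier transform vanishes at every integer, so it is orthogonal to $\operatorname{sign}\sin x$. It has the sign of $\sin x$ on $(-\pi,\pi)$ and the opposite sign outside. Thus $[-\pi,\pi]$ carries exactly half of its $L^1$ norm, and $I:=(1+\eta/2)[-\pi,\pi]$ carries more than half.

Multiply $\phi_0$ by a wide dilate of $\varphi$, and then subtract the convolution of the product with a wide dilate of $Z$ of integral one. Because the product has integral zero, both changes can be made arbitrarily small in $L^1$. We obtain $\phi_1$, with spectrum in $\{a\le|\xi|\le1+\eta/8\}$ for some $a>0$, that still has more than half of its norm on $I$.

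Set $\omega_1:=\Omega(1+\eta/2)/(1+\eta)$ and $g(t):=\phi_1(\omega_1t)$. Let $w:=\operatorname{sign}g$ on the grid points of $I/\omega_1$, an interval of length $(1+\eta)2\pi/\Omega$. By (5.2), $\Gamma_w(g)\ge c/(\tau\Omega)$ with $c=c(\eta)>0$.

For large $\Omega$ the spectrum of $g$ lies in $\{2\le|\xi|\le(1-\delta)\Omega\}$, with $\delta=\delta(\eta)>0$. Lemma 4.1 gives $g=K*\nu$ for $\nu:=J*g$, and

$$\|\nu\|_{\rm TV}=O\Big(\frac{\lambda e^{-\delta\Omega^2/2}}{\tau\Omega}\Big).$$

Hence $\mathcal L_0(w)>1$, and part 1 of Theorem 2.8 applies. $\square$

## 6 Numerical Values of the Threshold

For $L\le4$, Lemma 3.1 and the Fourier series in Appendix A give

$$\Theta_b=\frac{2\sqrt{2\pi}}{L}\sum_{m=1,3,5,\dots}e^{-\pi^2m^2/(2L^2)}\,\frac{\sin(\pi m/2)}{\sin(\pi m/(2b))}.$$

The table evaluates this formula for $\lambda=2$ and grid steps covered by [1, Theorem 2.9]. The first term of the series determines all digits shown. No proof depends on these values.

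| $\tau$ | Longest correctable burst $b$ | $\lambda\Theta_b$ | $\lambda\Theta_{b+1}$ |
|---|---|---|---|
| 0.065 | 15 | 0.55 | 1.03 |
| 0.1 | 10 | 0.46 | 1.08 |
| 0.2 | 5 | 0.23 | 1.05 |
| 0.2375 | 5 | 0.83 | 2.39 |

The outlier experiments in [1] use $\tau=0.2$. With $\lambda=2$, six consecutive outliers of one sign defeat the method for every signal, and so does every dipole of width less than $0.8$.

## 7 Conclusions and Directions for Future Research

For the Gaussian kernel, the parameter $\lambda$ selects a single length. Up to the grid step, Problem (1.1) corrects no burst longer than this length and resolves no dipole narrower than it. Under (2.2), recovery for both kernels is decided, up to small margins, by a quantity that depends only on the outliers. Several questions remain open:

- Finding explicit constants in (2.2), and the shortest sufficient sampling window.
- Determining the exact burst threshold on a coarse grid when a spike lies inside the burst.
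- Proving a nonasymptotic threshold for the Ricker wavelet.
- Extending Corollary 2.6 to nonuniform samples and to higher dimensions.

## References

[1] B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. *Comm. Pure Appl. Math.* 72, 2019. arXiv:1707.00808.

[2] H. L. Taylor, S. C. Banks and J. F. McCoy. Deconvolution with the $\ell_1$ norm. *Geophysics* 44, 1979.

[3] A. Gholami and M. D. Sacchi. A fast and automatic sparse deconvolution in the presence of outliers. *IEEE Trans. Geosci. Remote Sens.* 50, 2012.

[4] C. Fernandez-Granda, G. Tang, X. Wang and L. Zheng. Demixing sines and spikes: robust spectral super-resolution in the presence of outliers. arXiv:1609.02247.

[5] S. Chrétien, A. Thompson and B. Toader. The dual approach to non-negative super-resolution: perturbation analysis and $\ell_1$ data fidelity. arXiv:2007.02708.

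[6] C. König, F. Werner and T. Hohage. Convergence rates for exponentially ill-posed inverse problems with impulsive noise. arXiv:1506.02126.

[7] T. F. Chan and S. Esedoḡlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.* 65, 2005.

[8] B. F. Logan. *Properties of High-Pass Signals.* PhD thesis, Columbia University, 1965.

[9] D. L. Donoho and B. F. Logan. Signal recovery and the large sieve. *SIAM J. Appl. Math.* 52, 1992.

[10] Yu. V. Malykhin and K. S. Ryutin. Concentration of the $L_1$-norm of trigonometric polynomials and entire functions. *Sb. Math.* 205:1620–1649, 2014.

[11] A. Pinkus. *$n$-Widths in Approximation Theory.* Springer, 1985.

[12] E. Carneiro, F. Littmann and J. D. Vaaler. Gaussian subordination for the Beurling–Selberg extremal problem. arXiv:1008.4969.

[13] A. Baranov, Yu. Belov and K. Gröchenig. Complete interpolating sequences for the Gaussian shift-invariant space. *Appl. Comput. Harmon. Anal.* 61, 2022.

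[14] E. J. Candès and C. Fernandez-Granda. Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19, 2013.

[15] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

# Appendix

## A Proof of Lemma 3.1: The Square-Wave Constant

Clearly $|E|\le\Theta_b$. For fixed $t$, the signs of $\theta(t-s)$, $s\in G$, form a grid translate of $\mathrm{sq}$, once any zeros are assigned suitable signs. Hence $\sum_{s\in B}|\theta(t-s)|=E(t-j\tau)$ for some integer $j$, and $\max E=\Theta_b$. Since $E$ has period $2L$ and $E(\pm L)=-E(0)<0$, a maximizer lies in $(-L,L)$.

Poisson summation for $\theta$, followed by summation over $B$, gives

$$E(t)=\sum_{m=1,3,5,\dots}A_m\cos\frac{\pi mt}L,\qquad A_m=\frac{2\widehat K(\pi m/L)\sin(\pi m/2)}{L\sin(\pi m/(2b))}.$$

From $1/b\le\sin(\pi/(2b))\le\pi/(2b)$ we get

$$\frac{4\widehat K(\pi/L)}{\pi\tau}\le A_1\le\frac{2\widehat K(\pi/L)}\tau.$$

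Also $A_1=\frac1L\int_{-L}^LE(t)\cos(\pi t/L)\,dt\le4\Theta_b/\pi$, which proves the lower bound on $\Theta_b$.

For odd $m$ we have $|\sin(\pi m/(2b))|\ge\sin(\pi/(2b))$. If $L\le4$, it follows that

$$\sum_{m=3,5,\dots}m^2|A_m|\le A_1\sum_{m=3,5,\dots}m^2e^{-\pi^2(m^2-1)/32}<0.8A_1.$$

Since $1-\cos mx\le m^2(1-\cos x)$, we obtain $E(0)-E(t)\ge0.2A_1(1-\cos(\pi t/L))$. Together with antiperiodicity, this gives $\Theta_b=E(0)$ and the quadratic bound. Finally $E(0)\le1.1A_1\le3\widehat K(\pi/L)/\tau$. $\square$

## B Proof of Lemma 3.4: Damping a Block

Only the bound on $K*\tilde v$ needs proof. Let $\xi$ be a random variable with density proportional to $\cos^{2n}(\xi/2)$ on $[-\pi,\pi]$. Then $\binom{2n}{n+k}/\binom{2n}n=\mathbb E\,e^{ik\xi}$. By Poisson summation,

$$\sum_k(-1)^ke^{ik\xi}K(t-kL)=\frac{e^{i\xi t/L}}L\sum_{m\ \rm odd}\widehat K\Big(\frac{\pi m+\xi}L\Big)e^{i\pi mt/L}.$$

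The modulus of this expression is at most $|\theta(t)|+D(\xi)/L$, where

$$D(\xi):=\sum_{m\ \rm odd}\Big|\widehat K\Big(\frac{\pi m+\xi}L\Big)-\widehat K\Big(\frac{\pi m}L\Big)\Big|.$$

Summing over $B$ gives $\|K*\tilde v\|_\infty\le\Theta_b+\mathbb E D/\tau$. By Lemma 3.1 we may take $\kappa_n:=\mathbb ED/\widehat K(\pi/L)$. This tends to zero because $D$ is continuous and $D(0)=0$.

Now let $L\le1$ and $nL^4\ge32$, and put $a:=2\pi|m|/L^2$. The $m$th term of $D$ is at most $\widehat K(\pi m/L)\,a|\xi|e^{a|\xi|}$. The density of $\xi$ is $O(\sqrt n\,e^{-n\xi^2/4})$, and $a|\xi|\le n\xi^2/8+2a^2/n$. Hence

$$\mathbb E\big[a|\xi|e^{a|\xi|}\big]=O\big(an^{-1/2}e^{2a^2/n}\big)=O\big(|m|(nL^4)^{-1/2}e^{\pi^2m^2/4}\big).$$

Since $\widehat K(\pi m/L)/\widehat K(\pi/L)\le e^{-\pi^2(m^2-1)/2}$, summing over $m$ completes the proof. $\square$

## C Proof of Lemma 4.1: The Effective Bandwidth

We use two elementary bounds:

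$$\|U\|_{L^1}=O\big(\|\widehat U\|_{L^2}+\|\widehat U'\|_{L^2}\big),\qquad \tau\sum_{s\in G}|U(t-s)|\le\|U\|_{L^1}+\tau\|U'\|_{L^1}.$$

Let $m_a$ be a smooth even cutoff that equals one on $[-a,a]$, vanishes off $[-a-1,a+1]$, and has derivative bounded independently of $a$. Recall that $\widehat K(\Omega)=\tau/\lambda$.

For part 1, set $\widehat K_{\rm lo}:=m_{\Omega+1}\widehat K$. For $k\le3$ the first bound gives

$$\|K_{\rm hi}^{(k)}\|_{L^1}\le\Omega^{O(1)}e^{-(\Omega+1)^2/2}\le\Omega^{O(1)}e^{-\Omega}\,\tau/\lambda.$$

The second bound then gives the claim.

For part 2, set $\widehat J:=(1-\widehat Z)\,m_{(1-\delta)\Omega+1}/\widehat K$. This is smooth and supported in $1\le|\xi|\le(1-\delta)\Omega+2$, and the stated identity holds. Since $(1-\delta)^2\le1-3\delta/2$,

$$\|J\|_{L^1}\le\Omega^{O(1)}e^{((1-\delta)\Omega+2)^2/2}\le\frac\lambda\tau\,e^{-3\delta\Omega^2/4+O(\Omega)}.\qquad\square$$

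## D Proof of Lemma 4.2: Inserting a Peak

We cancel $r$ near the origin by subtracting dilated copies of it at widely separated scales. Averaging over the scales keeps the supremum norm under control.

Since $\widehat\varphi\ge0$, we have $|\varphi(x)|\le1-c_0\min(1,x^2)$ for some $c_0>0$. Choose $X\ge1$ with $|\varphi|\le\eta/8$ for $|x|\ge X$, and an integer $n\ge16/\eta$. For a small $h\in(0,1)$ set $h_k:=h(7X)^{-k}$, $1\le k\le n$, and $\delta:=h_n/4$. Define

$$r_k(x):=r((1-h_k)x)\,\varphi(h_kx),\qquad U:=\frac1n\sum_{k=1}^n(r-r_k).$$

The spectrum of $r_k$ lies in $|\xi|\le(1-h_k)(1+\delta)+h_k/2\le1-\delta$.

Bernstein's inequality gives $|r'|\le2$ and $|\varphi'|\le1/2$, so $|r-r_k|\le3h_k|x|$. Consequently $|r-r_k|$ is at most

- $1/2$ when $h_k|x|\le1/6$;
- $1-7\eta/8$ when $h_k|x|\ge X$;
- $2$ in the remaining range.

For each $x$, at most one index $k$ falls in the remaining range. Hence $|U|\le1-7\eta/8+2/n\le1-3\eta/4$.

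We have $U(0)=0$. Bernstein's inequality also bounds the first three derivatives of $r$, so $U\to0$ in $C^2[-X,X]$ as $h\to0$, uniformly in $r$. Fix $h=h(\eta)$ so small that $U_1:=U-U'(0)\,x\varphi$ satisfies $|U_1|\le1-\eta/2$ on $\mathbb R$ and $|U_1|\le\frac{c_0}2\min(1,x^2)$ on $[-X,X]$. Set

$$\Psi:=\rho\varphi-U'(0)\,x\varphi-\frac1n\sum_kr_k,\qquad\text{so that}\quad r+\Psi=\rho\varphi+U_1.$$

Then $(r+\Psi)(0)=\rho$. On $[-X,X]$ we have $|r+\Psi|\le1-\frac{c_0}2\min(1,x^2)$, and elsewhere $|r+\Psi|\le1-3\eta/8$. The spectrum and decay of $\Psi$ follow from its definition. $\square$

## E Proof of Lemma 5.1: Concentration with a Margin

Rescale so that $\omega=1$. We first prove the bound with $c=0$.

For case 1 we use the theorem of Malykhin and Ryutin [10]: *for all large $n$, a set in $[-\pi,\pi]$ that carries at least half of the $L^1$ norm of a nonzero real trigonometric polynomial of degree at most $n$ has measure at least $\pi/(n+1)$.*

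Suppose $\int_A|g|>\frac12\|g\|_{L^1}$. We may take $A$ bounded. The periodization $\sum_kg(x+2\pi nk)$ is a trigonometric polynomial of degree at most $n$ in $x/n$. Its norm over a period is at most $\|g\|_{L^1}$, and it converges to $g$ in $L^1(A)$. For large $n$ we have $|A|/n<\pi/(n+1)$, which contradicts the theorem.

In case 2, $\widehat g$ vanishes at all integers, so $g(x)=-\sum_{k\ne0}g(x+2\pi k)$ almost everywhere. Integrating absolute values over $A$ gives $\int_A|g|\le\int_{\mathbb R\setminus A}|g|$.

Now suppose that no $c>0$ works in one of the two cases. Then there are admissible pairs $(g_n,A_n)$ with $\|g_n\|_{L^1}=1$ and $\int_{A_n}|g_n|\to1/2$. After a translation, $0\in A_n$ and $|g_n(0)|\ge1/(5\pi)$. Since $|g_n(z)|\le e^{|\operatorname{Im}z|}/\pi$, a subsequence converges locally uniformly to a nonzero entire function.

The zeros of the limit are isolated. So along this subsequence, the integral of $|g_n|$ over any subset of $[-2\pi,2\pi]$ of measure $\eta\pi/2$ is eventually bounded below by a positive constant. Add to $A_n$ such a subset disjoint from it, choosing an adjacent interval in case 2. The enlarged set is admissible for $\eta/2$ and eventually carries more than half of the norm. This contradicts the bound with $c=0$. $\square$
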